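# Empirical Bayes Estimation with Beta Processes under Informative Censoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many small groups of lifetimes are observed, and their cumulative hazard rates are independent draws from an unknown beta process with absolutely continuous mean. We let each censoring time depend on its own lifetime through an unknown kernel, which is common to all groups and acts independently on different subjects. If every failure has a positive chance of being observed, two observations per group identify the prior and the part of the kernel that affects the data. The mean survival function is an explicit product integral of $2\times2$ matrices driven by tied failures, and it has a consistent estimator that needs no bandwidth. When the observation probability and the concentration function have bounded $p$-variation on a compact interval, and uniform positivity and boundedness conditions hold, the minimax rate from $m$ pairs is $m^{-1/2}+(m\log m)^{-2/p}$. For dominated kernels, bounded group sizes and a known envelope of the prior mean, we construct an asymptotically optimal empirical Bayes procedure.

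*Keywords:* Empirical Bayes; Informative censoring; Beta process; Identifiability; Product integral; Minimax rate

## 1. INTRODUCTION

Survival data often come in groups that are too small to be analysed separately, and empirical Bayes methods let each group borrow from the others. Susarla and Van Ryzin (1978) treated censored groups under a Dirichlet process prior of known total mass. Hong, Kim and Jung (2001) worked with the beta processes of Hjort (1990), allowed the total mass to be unknown, and required two or more observations per group in order to identify it. Both papers assume that censoring times are independent of lifetimes. We ask whether the second observation also makes this assumption unnecessary.

For a single independent sample, dependence between lifetime and censoring time cannot be identified (Tsiatis, 1975). Known remedies use a given copula (Zheng and Klein, 1995), parametric copulas and margins (Czado and Van Keilegom, 2021), common shocks (Gueye, Helali and Wade, 2026), covariates (Heckman and Honoré, 1989; Tedesco, 2026) or proxies (Ying, 2024). Abbring and van den Berg (2003) use repeated spells in a mixed proportional hazards model. Our model has no covariates, and the dependence has no prescribed form. We prove three results.

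1. If failures up to time $\tau$, and some later ones, have a positive chance of being observed, pairs identify the prior and the relevant part of the censoring mechanism on $[0,\tau]$ (Theorem 3.1).
2. Under the same condition, the mean survival function has a uniformly consistent estimator on $[0,\tau]$. For pairs we find the exact minimax rate over $p$-variation classes. It is $m^{-1/2}$ if and only if $p\le4$ (Theorems 4.1 and 4.2).
3. If all failures have a positive chance of being observed, the censoring kernel is dominated, and the prior mean has a known envelope, then asymptotic optimality is attainable with bounded group sizes of at least two (Theorem 5.1). It is not attainable with groups of size one (Example 2.1).

The closest earlier idea is the use of an instrument, or shadow variable, for nonignorable missing data (d'Haultfoeuille, 2010; Li, Miao, Shpitser and Tchetgen Tchetgen, 2023). Here each member of a group plays that role for the other. In general that approach needs a completeness condition and leads to an integral equation of the first kind. The jumps of a beta process give instead a well-posed equation that is solved forward in time. A tie acts as a recapture, and our formula contains a continuous version of the stratified estimator of Sekar and Deming (1949).

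Our simplest statistic resembles that of Dixon (1940), and the threshold $p=4$ corresponds to the smoothness $1/4$ of Bickel and Ritov (1988). The logarithm in the rate comes from polynomial approximation and moment matching, as in Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). Aronow and Lopatto (2026) study a related problem in regression with rough design.

We recall what is needed about the prior. A cumulative hazard rate (chr) $A$ determines the distribution function $F(t)=1-\prod_{[0,t]}(1-dA)$. For continuous $\alpha$, we write $A\sim\text{beta}\{c,\alpha\}$ if $A$ is a pure jump process with independent increments and Lévy measure $c(t)z^{-1}(1-z)^{c(t)-1}dz\,d\alpha(t)$, $0<z<1$.

**Theorem 1.1.** (Hjort, 1990, Section 4) *Let $A\sim\mathrm{beta}\{c,\alpha\}$ and, given $A$, let $X_1,X_2,\dots$ be iid with chr $A$. Put $N_n(t)=\sum_{i\le n}I(X_i\le t)$, $Y_n(t)=\sum_{i\le n}I(X_i\ge t)$ and*
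$$B_n(t)=\int_0^t\frac{c\,d\alpha+dN_n}{c+Y_n}.\tag{1.1}$$
*Then $\mathrm E(A(t)\mid X_1,\dots,X_n)=B_n(t)$, and the conditional law of $X_{n+1}$ given $X_1,\dots,X_n$ has chr $B_n$.*

Section 2 sets up the problem. Section 3 treats identification, Section 4 estimation of the prior, and Section 5 asymptotic optimality. Section 6 discusses the limits of the results.

## 2. THE DECISION PROBLEM UNDER INFORMATIVE CENSORING

The components $j=1,2,\dots$ are independent, and component $j$ has chr $A_j\sim\text{beta}\{c,\alpha\}$. Given $A_j$, the pairs $(X_{ji},C_{ji})$, $i\le n_j$, are iid and $X_{ji}$ has chr $A_j$. We observe $\underline Z_j=(Z_{j1},\dots,Z_{jn_j})$, where
$$Z_{ji}=(T_{ji},\delta_{ji}),\qquad T_{ji}=X_{ji}\wedge C_{ji},\qquad\delta_{ji}=I(X_{ji}\le C_{ji}).$$
The index $j$ is dropped for a generic component. Our standing conditions are the following.

**(C1)** $\alpha$ is finite and locally absolutely continuous, with $\alpha(0)=0$ and $\alpha(\infty)=\infty$. The function $c$ is positive, piecewise continuous and locally bounded.

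**(C2)** The law of $C_{ji}$ given $A_j$ and $X_{ji}=x$ is $G(x,\cdot)$, where $G$ is a nonrandom Markov kernel from $[0,\infty)$ to $[0,\infty]$.

**(C3)** $2\le n_j\le M$.

The unknown parameter is $\theta=(c,\alpha,G)$. Hong, Kim and Jung (2001) consider the case where $c$ is proportional to $e^{-\alpha}$ and $G(x,\cdot)$ does not depend on $x$.

Let $s=e^{-\alpha}$ be the mean survival function, and let $\Phi=1-s$ have density $\phi$. A failure at $x$ is observed with probability $\pi(x)=G(x,[x,\infty])$. For a given horizon $\tau>0$ we shall use a positivity condition.

**(C4)** $\pi>0$ on $[0,\tau]$, and $r=\int_\tau^\infty\pi\,d\Phi>0$.

This allows follow-up to end soon after $\tau$.

The loss in estimating $A_{m+1}$ is $\int(\widehat A-A_{m+1})^2dw$ for a finite measure $w$. The Bayes estimator is $\widetilde A_{m+1}(t)=\mathrm E_\theta(A_{m+1}(t)\mid\underline Z_{m+1})$, which now depends on $G$. By orthogonality, an estimator based on $\underline Z_1,\dots,\underline Z_{m+1}$ exceeds the minimum Bayes risk by the regret
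$$\mathcal R_m(\theta)=\int\mathrm E_\theta\big(\widehat A_{m+1}(t)-\widetilde A_{m+1}(t)\big)^2dw(t).\tag{2.1}$$
The procedure is asymptotically optimal at $\theta$ if $\mathcal R_m(\theta)\to0$.

**Example 2.1.** The lower bound in (C3) is needed even if $c$ is known. Let $n_j\equiv1$, $c\equiv1$ and $C\in\{0,\infty\}$. The choices $(\alpha(x),\pi(x))=(x,e^{-x})$ and $(2x,1/2)$, $x>0$, give $Z$ the same law, with failure density $e^{-2x}$. After a failure later than $t$, the two Bayes estimates of $A(t)$ are $t/2$ and $t$. Hence, for every procedure and every $m$, the two regrets add up to at least $\frac1{16}\int t^2e^{-2t}dw(t)$.

Define
$$\mu=\frac1{c+1},\quad y(t)=\exp\Big\{-\int_0^t(1-\mu)\,d\alpha\Big\},\quad\rho=\frac{(1-\mu)y}{s},\quad a=\mu y=y-\rho s.\tag{2.2}$$
Since $s\le y\le1$, on compact intervals $\rho$ is bounded and $a$ is bounded away from zero. Also
$$ds=-d\Phi,\qquad dy=-\rho\,d\Phi.\tag{2.3}$$

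**Lemma 2.1.** *$X_1$ has law $\Phi$. Given $X_1=x$, the law of $X_2$ is the sum of an atom of mass $a(x)$ at $x$ and the measure $\rho(x\wedge u)\Phi(du)$.*

**Proof.** Apply Theorem 1.1 with $n=0$ and $n=1$. The measure $dB_1$ equals $(1-\mu)d\alpha$ before $x$, has mass $\mu(x)$ at $x$, and equals $d\alpha$ after $x$. The corresponding law is $y(u)(1-\mu(u))d\alpha(u)$ before $x$, has mass $y(x)\mu(x)$ at $x$, and is $y(x)(1-\mu(x))\Phi(du)/s(x)$ after $x$. □

Below, $\|\cdot\|$ is the total variation norm, and $\lesssim$ denotes inequality up to a constant factor.

## 3. IDENTIFICATION FROM PAIRS

Under (C4), the law of $(Z_1,Z_2)$ determines three measures on $[0,\tau]$:
$$\begin{aligned}
P_0(dx)&=\mathrm P(T_1\in dx,\ \delta_1=1),\\
P_1(dx)&=\mathrm P(T_1\in dx,\ \delta_1=1\mid T_2>\tau,\ \delta_2=1),\\
Q(dx)&=\mathrm P(T_1=T_2\in dx,\ \delta_1=\delta_2=1).
\end{aligned}$$
By Lemma 2.1 and (C2),
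$$dP_0=\pi\,d\Phi,\qquad dP_1=\rho\pi\,d\Phi,\qquad dQ=a\pi^2d\Phi.\tag{3.1}$$
In the following integrals the unknown $\pi$ therefore cancels:
$$\lambda_{i+l}(t)=\int_0^t\frac{dP_i}{dQ}\frac{dP_l}{dQ}\,dQ=\int_0^t\frac{\rho^{i+l}}a\,d\Phi,\qquad i,l\in\{0,1\}.\tag{3.2}$$

**Theorem 3.1.** (identification) *Under (C4), for $t\le\tau$,*
$$\Psi(t):=\begin{pmatrix}s(t)\\y(t)\end{pmatrix}=\prod_{[0,t]}(I+d\Gamma)\begin{pmatrix}1\\1\end{pmatrix},\qquad\Gamma=\begin{pmatrix}\lambda_1&-\lambda_0\\\lambda_2&-\lambda_1\end{pmatrix},\tag{3.3}$$
*where later factors stand to the left. Among parameters satisfying (C4), the law of $(Z_1,Z_2)$ determines $\alpha$ on $[0,\tau]$. For $\Phi$-almost every $x\le\tau$, it also determines $c(x)$ and the restriction of $G(x,\cdot)$ to $[0,x)$.*

The censoring kernel is recovered by a lemma that we shall need again in Section 5. Let $L(x,\cdot)$ be the law of $Z$ given $X=x$, let $\overline L$ be the law of $Z$, and let $H(x,\cdot)$ be the law of $Z_2$ given $X_1=x$. By (C2),
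$$\mathrm P(T_1\in dx,\ \delta_1=1,\ Z_2\in\cdot\,)=\pi(x)\Phi(dx)H(x,\cdot).\tag{3.4}$$

**Lemma 3.1.** *Consider two models whose priors agree on $[0,\tau]$, and mark the second by an asterisk. With a constant depending only on that common part of the prior,*
$$\int_0^\tau\|L(x,\cdot)-L^*(x,\cdot)\|\,d\Phi\lesssim\int_0^\tau\|H(x,\cdot)-H^*(x,\cdot)\|\,d\Phi+\|\overline L-\overline L^*\|.$$

**Proof.** Lemma 2.1 gives
$$H(x,\cdot)-\rho(x)\overline L=a(x)L(x,\cdot)+\int_0^x\{\rho(u)-\rho(x)\}L(u,\cdot)\,\Phi(du).$$
Subtract the same identity for the second model. As $\rho$ and $1/a$ are bounded on $[0,\tau]$, the function $\Delta(x)=\|L(x,\cdot)-L^*(x,\cdot)\|$ satisfies
$$\Delta(x)\lesssim\|H(x,\cdot)-H^*(x,\cdot)\|+\|\overline L-\overline L^*\|+\int_0^x\Delta\,d\Phi.$$
Integrate with respect to $\Phi$ and apply Gronwall's inequality. □

**Proof of Theorem 3.1.** By (2.2) and (3.2), $d\Phi=(y-\rho s)d\lambda_0$. Thus (2.3) becomes
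$$ds=s\,d\lambda_1-y\,d\lambda_0,\qquad dy=s\,d\lambda_2-y\,d\lambda_1,\qquad s(0)=y(0)=1.$$
Since $\Gamma$ has bounded variation, the unique solution of this linear system is the product integral (3.3) (Gill and Johansen, 1990). This determines $\alpha$ and $y$. Next, $\rho=dP_1/dP_0$ and $\mu=1-\rho s/y$ determine $c$ almost everywhere. Finally, (3.4) determines $H$, and Lemma 3.1 then determines $L$. The censored part of $L(x,\cdot)$ is the restriction of $G(x,\cdot)$ to $[0,x)$. □

**Remark 3.1.** The way in which $G(x,\cdot)$ spreads its mass over $[x,\infty]$ has no effect on the data, so this part of the kernel cannot be identified.

## 4. ESTIMATION OF THE PRIOR AND ITS MINIMAX RATE

We estimate (3.2) by counting pairs of failures that have few ties between them. The weights come from the following polynomials.

**Lemma 4.1.** *For each integer $\ell\ge0$ there is a polynomial $q_\ell\ge0$ of degree $2\ell$, with $q_0=1$, such that*
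$$\int_0^\infty e^{-x}q_\ell(x)\,dx=1,\qquad\int_0^\infty xe^{-x}q_\ell(x)\,dx=\frac3{2\ell+3},\qquad\max_d|q_\ell^{(d)}(0)|\le16^{\ell+1}.$$

**Proof.** The Laguerre polynomials satisfy
$$\mathcal L_\ell^{(2)}=\sum_{i\le\ell}\mathcal L_i^{(1)}=\sum_{i\le\ell}(\ell-i+1)\mathcal L_i^{(0)}.$$
By orthogonality, the integrals of $(\mathcal L_\ell^{(2)})^2$ against $xe^{-x}$ and $e^{-x}$ are $(\ell+1)(\ell+2)/2$ and $(\ell+1)(\ell+2)(2\ell+3)/6$. Let $q_\ell$ be this square divided by the second number, which is at least one. The $i$th derivative of $\mathcal L_\ell^{(2)}$ at zero has modulus $\binom{\ell+2}{\ell-i}\le2^{\ell+2}$. Leibniz's rule gives the last bound. □

Put $k=\lfloor m/4\rfloor$, $R_0=P_0$ and $R_1=rP_1$. Thus $R_1$ is the subdistribution of $T_1$ on the event $\{T_1\le\tau<T_2,\ \delta_1=\delta_2=1\}$. We use the first two observations of each component, in three blocks.

- The first $k$ components give the empirical versions $\widehat R_0,\widehat R_1$. They also give the frequency $\widehat r$ of $\{T_1>\tau,\ \delta_1=1\}$, which we replace by $1/k$ if it is zero.
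- The next $k$ components give independent copies $\widehat R_0',\widehat R_1'$.
- The next $\nu\wedge2k$ components, where $\nu$ is an independent Poisson variable with mean $k$, supply the ties. Let $D(u,v)$ be the number of these components having a tied pair of observed failures strictly between $u$ and $v$.

For $(i,l)=(0,0),(0,1),(1,1)$ define
$$U_{il}(t)=\frac k2\iint I(u\le t)\,q_\ell^{(D(u,v))}(0)\,\widehat R_i(du)\widehat R_l'(dv),\qquad\widehat\lambda_{i+l}(t)=\frac{\max_{u\le t}U_{il}(u)}{\widehat r^{\,i+l}}.\tag{4.1}$$
Substituting these step functions in (3.3) gives a finite matrix product. Let $\widehat\Psi=(\widehat s,\widehat y)^\top$ be the result, with its coordinates truncated to $[0,1]$. For $\ell=0$, $U_{il}$ simply counts pairs of failures that are not separated by a tie.

Let $V_p(f)$ be the supremum of $(\sum|f(t_{i+1})-f(t_i)|^p)^{1/p}$ over partitions of $[0,\tau]$. For $1\le p<\infty$ and $K\ge8$, let $\Theta(p,K)$ be the set of parameters with
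$$\alpha(\tau)\le K,\quad r\ge1/K,\quad\inf_{[0,\tau]}\pi\ge1/K,\quad\sup_{[0,\tau]}c\le K,\quad V_p(\pi)\le K,\quad V_p(c)\le K.$$
No smoothness of the density $\phi$ is assumed.

**Theorem 4.1.** (upper bounds)

*(a) Let $\ell=0$. Under (C4), $\sup_{t\le\tau}|\widehat\Psi(t)-\Psi(t)|\to0$ in probability.*

*(b) Let $\ell=0$ if $p\le4$, and $\ell=\lfloor\frac14(\frac12-\frac2p)\log k\rfloor$ if $p>4$. Then*
$$\sup_{\theta\in\Theta(p,K)}\mathrm E_\theta\sup_{t\le\tau}|\widehat\Psi(t)-\Psi(t)|\lesssim m^{-1/2}+(m\log m)^{-2/p}.$$

**Theorem 4.2.** (lower bound) *Let $n_j\equiv2$. For all large $m$ and every estimator $\check s$, randomized or not,*
$$\sup_{\theta\in\Theta(p,K)}\mathrm E_\theta|\check s-s(\tau)|\gtrsim m^{-1/2}+(m\log m)^{-2/p}.$$
*This remains true if it is known that $c=e^{-\alpha}$, that is, that the prior is a Dirichlet process of total mass one.*

The constants in both theorems depend only on $p$ and $K$.

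**Remark 4.1.** In the model of Hong, Kim and Jung (2001), $\pi$ and $c$ are monotone, so $p=1$. There the estimator attains the rate $m^{-1/2}$ without being told that censoring is independent.

The main step is the following lemma.

**Lemma 4.2.** *Let $D(u,v)$ count the points between $u$ and $v$ of a Poisson process of rate $k$ on the line. Let $\widehat R,\widehat R'$ be empirical measures of $k$ draws from subprobability densities $f,g$ on $[0,1]$, where defective draws contribute nothing. Suppose that the process and the two samples are independent, and define $U$ as in (4.1). Then*
$$\mathrm EU(t)=\int_0^tf\cdot(\kappa*g),\qquad\kappa(z)=\frac k2e^{-k|z|}q_\ell(k|z|).\tag{4.2}$$
*If $f,g\le b$, then $\mathrm E\sup_t|U(t)-\mathrm EU(t)|\lesssim32^\ell k^{-1/2}$, with a constant depending only on $b$.*

**Proof.** The variable $D(u,v)$ is Poisson with mean $k|u-v|$, so Taylor's formula for $q_\ell$ gives (4.2).

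Write $U=\frac12\sum_{d\le2\ell}q_\ell^{(d)}(0)U_d$, where
$$U_d(t)=k\iint I(u\le t,\ D(u,v)=d)\,\widehat R(du)\widehat R'(dv).$$
By Lemma 4.1 it suffices to show that $\mathrm E\sup_t|U_d-\mathrm EU_d|\lesssim2^{d/2}k^{-1/2}$.

We use a standard maximal inequality. If the functions $h_t\ge0$, $t\in[0,1]$, are nondecreasing and right continuous in $t$, and $\widehat R$ is the empirical measure of $k$ draws from $R$, then
$$\mathrm E\sup_t\Big|\int h_t\,d(\widehat R-R)\Big|\lesssim k^{-1/2}\Big(\int h_1^2\,dR\Big)^{1/2}\tag{4.3}$$
with a universal constant. This holds because nested subgraphs form a VC class (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

For fixed $u$, let $\zeta(u)$ be $k$ times the length of $\{v:D(u,v)\le d\}$. It is a sum of $2d+2$ standard exponential variables, so $\mathrm E\zeta(u)^2\lesssim(d+1)^2$.

First condition on the Poisson process and on $\widehat R'$, and apply (4.3) to
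$$h_t(u)=I(u\le t)\,k\widehat R'\{v:D(u,v)=d\}.$$
Given the Poisson process, $h_1(u)$ is binomial with mean at most $b\zeta(u)$. Hence replacing $\widehat R(du)$ by $f(u)du$ changes $U_d$ by $O((d+1)k^{-1/2})$ in expected supremum norm.

Next condition on the Poisson process only, and apply (4.3) to
$$h_t(v)=k\int_0^tI(D(u,v)=d)f(u)\,du\le b\zeta(v).$$
This shows that replacing $\widehat R'(dv)$ by $g(v)dv$ has a cost of the same order.

After both replacements, the deviation from the mean is $k\int_{-1}^1S_z(t)\,dz$, where
$$S_z(t)=\int_0^tf(u)g(u+z)\{I(D(u,u+z)=d)-\varpi_z\}\,du$$
and $\varpi_z=e^{-k|z|}(k|z|)^d/d!\le2^de^{-k|z|/2}$. Write $u=u_0+i|z|$, with $0\le u_0<|z|$ and $i$ an integer. For fixed $u_0$ there are at most $2/|z|$ terms. They involve disjoint intervals, so they are independent, and they are centred with variances at most $b^4\varpi_z$. Doob's inequality and integration over $u_0$ give $\mathrm E\sup_t|S_z(t)|\lesssim(|z|\varpi_z)^{1/2}$. Finally,
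$$k\int(|z|\varpi_z)^{1/2}dz\lesssim2^{d/2}k^{-1/2}.\qquad\square$$

**Proof of Theorem 4.1.** Put
$$\eta_m=|\widehat r-r|+\max_{i,l}\sup_{t\le\tau}|U_{il}(t)-r^{i+l}\lambda_{i+l}(t)|.$$
Taking a running maximum does not increase the uniform distance to a nondecreasing function. Thus, if $\eta_m\le r/2$, then $\sup|\widehat\Gamma-\Gamma|\lesssim\eta_m$. The variation of $\widehat\Gamma$ is then bounded, because its entries are monotone. Before truncation,
$$(\widehat\Psi-\Psi)(t)=\int_0^td\widehat\Gamma(u)\,(\widehat\Psi-\Psi)(u-)+\int_0^td(\widehat\Gamma-\Gamma)\,\Psi.$$
Integration by parts shows that the last term is $O(\eta_m)$. By Gronwall's inequality, and by truncation when $\eta_m>r/2$,
$$\sup_{t\le\tau}|\widehat\Psi(t)-\Psi(t)|\lesssim1\wedge\eta_m.\tag{4.4}$$
The constant is uniform on $\Theta(p,K)$. Clearly $\mathrm E|\widehat r-r|\lesssim k^{-1/2}$. As $\mathrm P(\nu>2k)\le1/k$, we may argue as if the third block had $\nu$ components.

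Change time by $u\mapsto Q[0,u]$. Since $Q$ is continuous and $R_i\ll Q$, this almost surely preserves the order relations used in (4.1). The ties become a Poisson process of rate $k$, which we extend to the line. Lemma 4.2 now applies. The densities $f,g$ are the functions $(r\rho)^i/(a\pi)$ and $(r\rho)^l/(a\pi)$ composed with the quantile function of $Q$, and set to zero outside $[0,Q[0,\tau]]$. The target of $U$ becomes $\int_0^tfg$. By (3.2), $f$ and $g$ belong to $L^2$.

(a) Suppose first that $f$ and $g$ are bounded. The stochastic error tends to zero by Lemma 4.2, and the bias is at most $\|f\|_2\|\kappa*g-g\|_2\to0$.

In general, discard the draws at which their density exceeds $b$. Since $\ell=0$, all weights are nonnegative. By (4.2), the expected uniform change in $U$ is at most
$$\|fI(f>b)\|_2\|g\|_2+\|f\|_2\|gI(g>b)\|_2,$$
and so is the change in the target. Let $m\to\infty$ and then $b\to\infty$.

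(b) The classes increase with $p$, so we may take $p\ge4$. On $\Theta(p,K)$, the ratios $\rho^i/(a\pi)$ are bounded Lipschitz functions of $(\pi,c,s,y)$, and $s,y$ are monotone. A monotone time change does not increase $p$-variation. Hence $g$ and $f_t=fI_{[0,t]}$ are uniformly bounded and have uniformly bounded $p$-variation on the line.

Write $\Delta_zg=g(\cdot+z)-g$. Then
$$\|\Delta_zg\|_p^p=\int_0^{|z|}\sum_{i\in\mathbb Z}|g(u+(i+1)z)-g(u+iz)|^p\,du\lesssim|z|.$$
The support of $\Delta_zg$ has measure at most two, so $\|\Delta_zg\|_2\lesssim|z|^{1/p}$. The same holds for $f_t$. As $\kappa$ is a symmetric probability density,
$$\Big|\mathrm EU(t)-\int_0^tfg\Big|=\frac12\Big|\int\kappa(z)\langle\Delta_zf_t,\Delta_zg\rangle\,dz\Big|\lesssim\int|z|^{2/p}\kappa(z)\,dz\le\Big(\frac3{(2\ell+3)k}\Big)^{2/p}.$$
The last step uses Jensen's inequality and Lemma 4.1. By (4.4) and Lemma 4.2, the risk is
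$$O\big(32^\ell k^{-1/2}+\{(\ell+1)k\}^{-2/p}\big).$$
Since $\log32<4$, the stated choice of $\ell$ gives the result. □

The lower bound rests on two distributions whose first moments differ while many higher moments agree.

**Lemma 4.3.** *For each integer $\ell\ge2$ there are random variables $\xi,\xi'$ with values in $[0,17\ell^2]$ such that $\mathrm E\xi^2=1$, $\mathrm E\xi^h=\mathrm E\xi'^h$ for $2\le h\le\ell$, and $\mathrm E\xi-\mathrm E\xi'\ge1/3$.*

**Proof.** Let $q$ be a best uniform approximation of degree at most $\ell$ to $1/x$ on $[1,1+16\ell^2]$, and let $\eta$ be its error. Markov's inequality for polynomials gives $|q'|\le(1+\eta)/8$. Also $q(1)-q(2)\ge1/2-2\eta$. Thus $\eta\ge3/17$.

By the Hahn–Banach and Riesz theorems, there are probability measures $\sigma,\sigma'$ on this interval with equal moments up to order $\ell$ and with $\int x^{-1}d(\sigma-\sigma')=2\eta$. Give $\xi$ the law $x^{-2}\sigma(dx)$, with the remaining mass at zero, and define $\xi'$ from $\sigma'$ in the same way. □

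**Proof of Theorem 4.2.** Take $c=s$, so that $y=(1+s)/2$ and $a=\rho=1/2$. Let $G(x,\cdot)$ put mass $\pi(x)$ at $\infty$ and the rest at zero.

For the term $m^{-1/2}$, take $\pi\equiv1$ and let $\Phi$ be exponential with rate $1/\tau$ or $(1+m^{-1/2})/\tau$. Both parameters lie in $\Theta(p,K)$. The data can be generated from $2m$ independent draws from $\Phi$, so the Kullback–Leibler divergence is bounded. Le Cam's two-point bound applies.

Now let $p>4$, and put $\ell=\lceil2\log m\rceil$, $J=2000m\ell$ and $\epsilon=J^{-1/p}/4$. We construct two distributions for the parameter. Under both, the pairs $(u_i,\pi_i)$, $i\le J$, are iid. Under the first, their law is the equal mixture of the laws of $(\xi,\frac12\pm\epsilon)$ and $(\xi',\frac12)$, with an independent fair sign. Under the second, $\xi$ and $\xi'$ are interchanged. For any function $\psi$, the two values of $\mathrm E\,u_i^h\psi(\pi_i)$ differ by
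$$\tfrac12(\mathrm E\xi^h-\mathrm E\xi'^h)\{\mathrm E\psi(\tfrac12\pm\epsilon)-\psi(\tfrac12)\}.\tag{4.5}$$

Divide $(0,\tau]$ into $J$ equal cells. On cell $i$, let $\pi=\pi_i$ and let $\Phi$ be uniform with mass $u_i/(16J\pi_i)$. On $(\tau,\tau+1]$, let $\pi=1/2$ and let $\Phi$ be uniform with mass $1/4$. The remaining mass forms an exponential tail on which $\pi=0$.

The variable $\Phi(\tau)$ has mean at most $1/4$ and variance at most $1/(16J)$. Hence $\Phi(\tau)\le1/2$ except with probability at most $1/J$. On that event the parameter is well defined. It lies in $\Theta(p,K)$, because $r=1/8$ and $V_p(\pi)\le1+2\epsilon J^{1/p}$. We condition both distributions on this event. This changes them by $o(1)$ in total variation, so all moments below are computed without the conditioning.

By (4.5) with $h=1$ and $\psi(x)=1/x$, the two means of $\Phi(\tau)$ differ by at least $\epsilon^2/12$. The standard deviations are $O(J^{-1/2})=o(\epsilon^2)$, since $p>4$. An estimator with maximal risk $o(\epsilon^2)$ would therefore yield a consistent test between the two distributions. As $\epsilon^2\asymp(m\log m)^{-2/p}$, it remains to show that the two laws of the data have total variation distance $o(1)$.

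Let $dM_1=\pi^2d\Phi$ and $dM_2=\pi(1-\pi)d\Phi$, with total masses $\sigma_1,\sigma_2$. Write $*$ for an observation censored at zero. By Lemma 2.1, a pair is generated by one of two equally likely schemes.

- It has the form $(x,x)$, $(x,*)$, $(*,x)$ or $(*,*)$, with probabilities $\sigma_1,\sigma_2,\sigma_2,1-\sigma_1-2\sigma_2$. Here $x$ is drawn from $M_1/\sigma_1$ in the first case and from $M_2/\sigma_2$ in the next two.
- Its members are independent. Each is a draw from $M_1/\sigma_1$, a draw from $M_2/\sigma_2$, or $*$, with probabilities $\sigma_1,\sigma_2,1-\sigma_1-\sigma_2$.

All these probabilities are at least $1/16$, owing to the interval $(\tau,\tau+1]$. By (4.5), the means of $\sigma_1,\sigma_2$ are the same under the two distributions, and their variances are $O(1/J)$. Replace $\sigma_1,\sigma_2$ by these means in the listed probabilities only. By the Hellinger bound for $m$ independent multinomial trials, this changes the law of the data by $O((m/J)^{1/2})=o(1)$.

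The modified data are a fixed randomized function of $2m$ draws from each of $M_1/\sigma_1$ and $M_2/\sigma_2$. Except with probability $o(1)$, these draws can be taken from independent Poisson processes with intensities $64mM_1$ and $64mM_2$, since each has at least $4m$ points on average. It suffices to compare the laws of these processes. Only their cell counts carry information, and different cells are independent.

Put $\gamma=4m/J$. The two counts in a cell equal $(i_1,i_2)$ with probability
$$\mathrm E\sum_{i_3\ge0}\frac{(-1)^{i_3}(\gamma u)^{i_1+i_2+i_3}\pi^{i_1}(1-\pi)^{i_2}}{i_1!\,i_2!\,i_3!},$$
where $(u,\pi)$ is the pair attached to that cell. Let $h=i_1+i_2+i_3$. The terms with $h\le\ell$ agree under the two distributions: in (4.5) the last factor vanishes if $h\le1$, and the moment difference vanishes if $2\le h\le\ell$. Since $2\gamma u\le\ell/e^2$, the distance between the two laws of the counts is at most
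$$2\sum_{h>\ell}\frac{(\ell/e^2)^h}{h!}\le2e^{-\ell}.$$
Summing over the cells gives $2Je^{-\ell}\to0$. □

## 5. ASYMPTOTIC OPTIMALITY

Let $\Theta_+$ be the set of parameters with $\pi>0$ on $[0,\infty)$. Call $G$ *dominated* if all the laws $G(x,\cdot)$ are absolutely continuous with respect to one $\sigma$-finite measure, which need not be known. Independent censoring with any distribution is dominated, and so is any kernel with a conditional density.

**Theorem 5.1.** (asymptotic optimality) *Let $\overline\alpha\ge0$ be a given finite function with $\int\overline\alpha^2dw<\infty$. There is an empirical Bayes procedure, depending only on $\overline\alpha$ and $M$, such that $\mathcal R_m(\theta)\to0$ for every $\theta\in\Theta_+$ with $G$ dominated and $\alpha\le\overline\alpha$ $w$-almost everywhere.*

Put $b_m=\lceil\log\log m\rceil$. Partition $[0,\infty)$ into $[b_m,\infty)$ and dyadic intervals of length $2^{-b_m}$. Obtain $Z^m$ from $Z$ by moving a censored time to the left endpoint of its cell. Failure times are not changed. Let $W_\theta^m$ be the law of $(Z_1^m,Z_2^m)$.

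**Lemma 5.1.** *There is an estimator $\widehat W_m$ such that $\|\widehat W_m-W_\theta^m\|\to0$ in probability whenever $G$ is dominated.*

**Proof.** Classify pairs by $(\delta_1,\delta_2)$, with a separate one-dimensional class for tied failures. Give each product cell of each class its empirical frequency. Within the cell, spread the failure coordinates in proportion to the standard exponential law. Call the result $\widehat W_m$. There are $o(m)$ cells, so $\mathrm E\|\widehat W_m-\mathrm E\widehat W_m\|\to0$ by the Cauchy–Schwarz inequality.

In each class the law of $(Z_1,Z_2)$ has a density with respect to a product measure. Its factors are the exponential law for failure coordinates and a probability measure dominating $G$ for censored coordinates. The cell averages of this density converge in $L^1$ by martingale convergence. Rounding the censored coordinates does not increase total variation, so $\|\mathrm E\widehat W_m-W_\theta^m\|\to0$. □

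**Lemma 5.2.** *Let $\theta,\theta_m\in\Theta_+$ be nonrandom. Suppose that, along some sequence of $m$, $\|W_{\theta_m}^m-W_\theta^m\|\to0$ and $\Psi_{\theta_m}\to\Psi_\theta$ locally uniformly. Then, along that sequence and for each $n$ and $t$:*

*(a) $B_n(t;\theta_m)\to B_n(t;\theta)$ in $\mathrm P_\theta$-probability;*

*(b) the total variation distance between the laws of $(X_i,Z_i^m)_{i\le n}$ under $\theta_m$ and under $\theta$ tends to zero.*

**Proof.** It suffices to find, within any subsequence, a further subsequence along which the assertions hold. For each integer $\tau$, the Lebesgue densities $p_0,p_1,q$ of the measures (3.1) under $\theta_m$ converge in $L^1[0,\tau]$ to those under $\theta$. We may suppose that they converge almost everywhere. Wherever $q>0$,
$$\rho=p_1/p_0,\qquad\mu=1-\rho s/y,\qquad\phi=(y-\rho s)p_0^2/q.$$
Hence $c_m\to c$ and $\phi_m\to\phi$ almost everywhere on $\{\phi>0\}$. Both $\phi_m$ and $\phi$ are probability densities, so
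$$\int|\phi_m-\phi|=2\int(\phi-\phi_m)^+\to0.$$
It follows that $\alpha_m'=\phi_m/s_m\to\alpha'$ locally in $L^1$.

By (1.1), for $\mathrm P_\theta$-almost every $(X_1,\dots,X_i)$, the measure $dB_i(\cdot\,;\theta_m)$ converges to $dB_i(\cdot\,;\theta)$ in variation on compact intervals. This proves (a). The predictive laws $\prod_{[0,t)}(1-dB_i)\,dB_i(t)$ then converge in the same sense. Being probability measures, they converge in total variation. By induction, so do the laws of $(X_1,\dots,X_n)$.

Let $\theta_m^*=(c,\alpha,G_m)$. The last conclusion gives $\|W_{\theta_m^*}^m-W_\theta^m\|\to0$. Let $L,H$ and $L^*,H^*$ be the kernels of Section 3 for the rounded observations under $\theta$ and $\theta_m^*$. By (3.4),
$$\int\|\pi H-\pi_mH^*\|\,d\Phi\to0.$$
Comparing total masses gives $\int|\pi-\pi_m|\,d\Phi\to0$, and therefore $\int\pi\|H-H^*\|\,d\Phi\to0$. Since $\pi>0$ and the norm is at most two, $\int\|H-H^*\|\,d\Phi\to0$.

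The constant in Lemma 3.1 does not depend on the kernels. Applying that lemma for each $\tau$ gives $\int\|L-L^*\|\,d\Phi\to0$. The distance in (b) is at most $n$ times this integral plus the distance between the laws of $(X_1,\dots,X_n)$. □

**Proof of Theorem 5.1.** Let $\widehat\Psi^\tau$ be the estimator of Theorem 4.1(a) with horizon $\tau$. For $\vartheta\in\Theta_+$ put
$$d_m(\vartheta)=\|W_\vartheta^m-\widehat W_m\|+\sum_{\tau=1}^\infty2^{-\tau}\sup_{t\le\tau}|\Psi_\vartheta(t)-\widehat\Psi^\tau(t)|.$$
For fixed $m$, the pairs $(W_\vartheta^m,\Psi_\vartheta)$ lie in the product of a separable $L^1$ space and a separable space of continuous functions. So there is a nonrandom sequence in $\Theta_+$ over which $d_m$ always has the same infimum as over $\Theta_+$. Let $\widehat\theta_m$ be its first member that comes within $1/m$ of the infimum.

By Theorem 4.1(a) and Lemma 5.1, $d_m(\theta)\to0$ in probability, and hence so does $d_m(\widehat\theta_m)$. Thus every subsequence has a further subsequence along which $\widehat\theta_m$ almost surely satisfies the hypotheses of Lemma 5.2.

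Write $n=n_{m+1}$ and $\beta(t)=\overline\alpha(t)+M$. Using a regular conditional law of the lifetimes given the rounded observations, define
$$\widehat A_{m+1}(t)=\mathrm E_\vartheta\big[B_n(t;\vartheta)\wedge\beta(t)\ \big|\ \underline Z^m=\underline Z_{m+1}^m\big]\Big|_{\vartheta=\widehat\theta_m}.\tag{5.1}$$
By (C2), $A$ and $\underline Z$ are conditionally independent given the lifetimes. Therefore $\widetilde A_{m+1}(t)=\mathrm E_\theta(B_n(t;\theta)\mid\underline Z_{m+1})$. Fix $t$ with $\alpha(t)\le\overline\alpha(t)$, so that $B_n(t;\theta)\le\alpha(t)+n\le\beta(t)$.

Let $f,f'$ take values in $[0,\beta]$. Let $g,g'$, also with values in $[0,\beta]$, be their conditional expectations given the same $\sigma$-field, under laws $\mathrm P$ and $\mathrm P'$ respectively. With $\chi=\operatorname{sign}(g-g')$,
$$\mathrm E|g-g'|=\mathrm E\chi(f-f')+(\mathrm E-\mathrm E')\chi(f'-g')\le\mathrm E|f-f'|+\beta\|\mathrm P-\mathrm P'\|.$$
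Apply this conditionally on $\widehat\theta_m$, with $f=B_n(t;\theta)$ and $f'=B_n(t;\widehat\theta_m)\wedge\beta(t)$. Only finitely many values of $n$ occur. Lemma 5.2 and bounded convergence therefore give
$$\mathrm E_\theta\big\{\widehat A_{m+1}(t)-\mathrm E_\theta(B_n(t;\theta)\mid\underline Z_{m+1}^m)\big\}^2\to0.$$

For a component of any fixed size, the $\sigma$-fields generated by $\underline Z^m$ increase to that generated by $\underline Z$. Martingale convergence now yields $\mathrm E_\theta(\widehat A_{m+1}(t)-\widetilde A_{m+1}(t))^2\to0$. This expectation is at most $\beta(t)^2$, which is $w$-integrable. Dominated convergence in (2.1) completes the proof. □

**Remark 5.1.** The procedure is randomized through $\nu$. Averaging (5.1) over $\nu$ removes the randomization and, by convexity, does not increase the regret.

## 6. CONCLUDING REMARKS

Independent censoring forces $G(x,[0,u])$ to be the same for all $x>u$. By Theorem 3.1 this consequence can be refuted by the law of a pair, although it cannot be refuted by the law of a single observation.

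The method needs ties within a component to be recorded exactly. It also needs (C2): censoring may depend on the subject's own lifetime, but not otherwise on the component or on its other members.

Some questions remain open. Theorem 4.2 concerns pairs, and larger components may permit a faster rate when $p>4$. Theorem 5.1 gives no rate for the regret, and its minimum distance step is not offered as a practical algorithm. Unlike Theorems 3.1 and 4.1, it also requires $\pi>0$ on the whole half-line.
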